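# The Price of k-wise Comparisons in Assortment Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Khetan and Oh proposed choosing an assortment by fitting a Markov chain to pairwise comparisons. We ask what fraction of the optimal revenue any method can guarantee from such data. Customers follow a mixed multinomial logit model with $n$ products and any number of segments. The seller knows the prices and the exact choice probabilities on all offer sets of at most $k$ products, and has unlimited computation. For $k\le\sqrt n$, the best deterministic guarantee is $\Theta(k^2/n)$. Randomization improves it by a factor of at most $O(\log^2(2n/k^2))$, and for each fixed $k\ge3$ it does improve it, by a factor $\Omega((\log n)^{1/11})$. If all ratios of preference weights within a segment are at least $\sigma$ and $n\ge1/\sigma$, the best randomized guarantee is $\Theta(1/\log(2+1/(\sigma k^2)))$, while deterministic rules guarantee only $O((\sigma k^2)^{1/5})$. The impossibility results persist when the true arrival probabilities are also revealed.**

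***Index Terms*—Assortment Optimization, Mixed Multinomial Logit, Comparison Data, Lower Bounds.**

## I. INTRODUCTION

A seller who plans an assortment from data faces a *learning problem*, which is to infer how customers substitute between products, and a *decision problem*, which is to select the offer set with the largest expected revenue. The two often involve sets of very different sizes. Data are easiest to collect on a few products at a time, while the best offer set may contain most of the catalog.

The Markov chain choice model of Blanchet, Gallego and Goyal [2] has a tractable decision problem, but was originally learned from offer sets that omit at most one product. Khetan and Oh [1] learn it from pairwise comparisons instead. For a mixed multinomial logit (MMNL) population with known arrival probabilities, they give a revenue bound that depends on the smallest ratio $\sigma$ of two preference weights and on the demand for the products left out. They regard the accuracy lost in their simulations as the price of pairwise data. This raises the question of how much of the loss in revenue is forced by the data, and how fast it falls when the comparisons grow.

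**Prediction from small offer sets.** If the population is itself a Markov chain, offer sets of sizes two and three identify it [3]. For general random utility models, the closest result to ours is due to Chierichetti et al. [4]: sets of size $\Theta(\sqrt n)$ are necessary and sufficient to predict all choices within a small constant error. Earlier, Linial and Nisan [5] showed that $k$-wise intersections determine the probability of a union of $n$ events up to a factor $\Theta(n/k^2)$, for $k\le\sqrt n$.

These results do not settle the decision problem. A small additive error can hide all the revenue of an expensive product. Conversely, two models can disagree in their predictions and still share a nearly optimal assortment.

**Decisions under limited information.** Berbeglia and Joret [6] prove that revenue-ordered assortments earn a fraction $1/(1+\ln(r_{\max}/r_{\min}))$ of the optimum. For a known ranking model, approximation within a factor $n^{1-\epsilon}$ is NP-hard [7]. The obstruction studied here is one of information and does not depend on computation. Robust optimization over all models consistent with given data is studied in [8], [9], and minimax regret from a few experiments under a single logit in [10]. Submodular maximization with $k$-wise access is studied in [11]. To our knowledge, the best revenue guarantee as a function of the comparison size was not known.

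**Contributions.** We prove the following bounds on the best worst-case fraction of the optimal revenue.

| Population | Deterministic rules | Randomized rules |
|---|---|---|
| Any MMNL, $k\le\sqrt n$ | $\Theta(k^2/n)$ | $\Omega(k^2/n)$ and $O\big(\frac{k^2}{n}\log^2\frac{2n}{k^2}\big)$ |
| Weight ratios $\ge\sigma$, with $k^2\le1/\sigma\le n$ | $\Omega(\sigma k^2)$ and $O((\sigma k^2)^{1/5})$ | $\Theta\big(1/\log(2+\frac1{\sigma k^2})\big)$ |

Theorem III.1 treats deterministic rules. Theorem III.2 treats randomized rules, and determines their guarantee up to a squared logarithm for all $n$, $k$ and $\sigma$. Theorem IV.1 shows that some logarithmic factor must remain in the upper right entry. The hard instances use many segments and widely spread prices. The exponent of that logarithm, and the exponent in the lower left entry, remain open.

## II. THE CHOICE MODEL AND THE COMPARISON DATA

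Let $\mathcal N=\{1,\dots,n\}$ be the products, $0$ the no-purchase option, and $S_+=S\cup\{0\}$. An MMNL model is a random vector $w\in(0,\infty)^{\mathcal N_+}$ with finitely many values, called segments. Write $w(S)=\sum_{i\in S}w_i$. For prices $r_i\ge0$, define

$$\pi(i,S)=\mathbb E\frac{w_i}{w(S_+)},\qquad R(S)=\sum_{i\in S}r_i\pi(i,S),\qquad \mathrm{OPT}=\max_{S\subseteq\mathcal N}R(S).$$

The model is *$\sigma$-balanced* if $w_i\ge\sigma w_j$ for all $i,j\in\mathcal N_+$ in every segment. This is the parameter of [1], and $\sigma=0$ imposes no restriction.

Every MMNL model is generated by a random ranking $\succ$ of $\mathcal N_+$, with the customer choosing her top-ranked option in $S_+$. In particular it is *regular*: $\pi(i,S)$ cannot increase when $S$ grows.

The *$k$-wise data* are the probabilities $\pi(i,S)$ for $|S|\le k$. A *rule* maps the prices, the data and $\sigma$ to an offer set. Let $\Gamma(n,k,\sigma)$ be the supremum of the numbers $\gamma\le 1$ for which some randomized rule earns at least $\gamma\,\mathrm{OPT}$ in expectation, for all prices and all $\sigma$-balanced models. Define $\Gamma_{\rm det}$ in the same way for deterministic rules.

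Our upper bounds on $\Gamma$ and $\Gamma_{\rm det}$ hold even for rules that see the *extended data*. These add the forced-choice probabilities $\mathbb E[w_i/w(S)]$ for $|S|\le k$, and the probabilities $\pi(i,S)$ for $|\mathcal N\setminus S|\le k-1$. For $k=2$ they contain all the inputs used in [1] and in [2].

Throughout, $c$ and $C$ denote positive absolute constants, $\log$ has base two, and $T_d$ is the Chebyshev polynomial of degree $d$.

### A. Revenue Estimates from Comparisons

Let $\mathrm{OPT}_s=\max_{|S|\le s}R(S)$. The first lemma shows that $k$-wise data suffice to optimize over sets of size about $k^2$. Chebyshev extrapolation comes from [5]. We use a decaying polynomial to obtain an error bound that is relative to the revenue and independent of the prices.

**Lemma II.1.** *Let $d=\lceil k/2\rceil$ and $1\le s\le n$. The $k$-wise data determine a set $\hat S$ with $R(\hat S)\ge(1-6s^2/d^4)\,\mathrm{OPT}_s$. Moreover, for some $s_0$ with $\min\{n,k^2/32\}\le s_0\le n$, they determine a set with $R(\hat S)\ge\frac58\mathrm{OPT}_{s_0}$.*

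*Proof.* Define

$$q(x)=\left(\frac{1-T_d(1-2x/s)}{2d^2x/s}\right)^2 .$$

This is a polynomial of degree $2d-2\le k-1$, and $q(0)=1$ because $T_d'(1)=d^2$. For integers $1\le j\le s$,

$$0\le q(j)\le\frac{s^2}{d^4j^2}\le\frac{6s^2}{d^4}\cdot\frac1{(j+1)(j+2)}.\tag{1}$$

Fix $S$ with $|S|\le s$. Let $J_i$ be the number of products of $S$ ranked above $i$, and put

$$\hat R(S)=\sum_{i\in S}r_i\,\mathbb E\big[\mathbf 1\{i\succ0\}\,q(J_i)\big].$$

The variable $q(J_i)$ is a fixed linear combination of the indicators $\prod_{j\in U}\mathbf 1\{i\succ j\}$ with $U\subseteq S\setminus\{i\}$ and $|U|\le k-1$. Each such indicator, multiplied by $\mathbf 1\{i\succ0\}$, has mean $\pi(i,U\cup\{i\})$. Hence the data determine $\hat R(S)$.

Let $A_j=\sum_{i\in S}r_i\,\mathbb P(i\succ0,\ J_i=j)$, so that $R(S)=A_0$ and $\hat R(S)=\sum_jq(j)A_j$. Draw $p$ uniformly from $[0,1]$ and keep each product of $S$ independently with probability $p$. The resulting set has expected revenue

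$$\sum_jA_j\int_0^1p(1-p)^j\,dp=\sum_j\frac{A_j}{(j+1)(j+2)}\le\mathrm{OPT}_s .$$

With (1), this gives $R(S)\le\hat R(S)\le R(S)+(6s^2/d^4)\mathrm{OPT}_s$. A maximizer $\hat S$ of $\hat R$ over $|S|\le s$ therefore satisfies the first claim.

For the second claim take $s_0=\min\{n,\max\{1,\lfloor d^2/4\rfloor\}\}$. If $s_0=1$, the best singleton is known exactly. Otherwise $6s_0^2/d^4\le3/8$. □

### B. Models That Comparisons Cannot Distinguish

The next lemma is a standard moment-matching construction, in the spirit of [5] and [12]. We include a proof for the constants.

**Lemma II.2.** *For $0<\eta\le1/2$ there are finitely supported distributions $\nu^0_\eta$ on $[0,1]$ and $\nu^1_\eta$ on $[\eta,1]$ that have the same moments of orders at most $k$ and satisfy*

$$\nu_\eta^0(\{0\})\ge1-2k^2\eta,\qquad\nu_\eta^1(\{\eta\})\ge1-2k^2\eta .$$

*Proof.* Let $\eta=t_0<\dots<t_k=1$ be the points where $Q(t)=T_k\big(\frac{1+\eta-2t}{1-\eta}\big)$ takes the values $Q(t_a)=(-1)^a$. For every polynomial $P$ of degree at most $k$, Lagrange interpolation gives

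$$P(0)=\sum_a\kappa_aP(t_a),\qquad\kappa_a=\prod_{b\ne a}\frac{t_b}{t_b-t_a}.$$

Here $\kappa_a$ has sign $(-1)^a$, and $\kappa_0\ge1$. Taking $P=1$ and $P=Q$ gives $\sum_a\kappa_a=1$ and $\sum_a|\kappa_a|=\cosh(2ku)$, where $\tanh u=\sqrt\eta$. Since $u^2\le\sinh^2u=\eta/(1-\eta)\le2\eta$,

$$Z:=\sum_{a\text{ even}}\kappa_a=\cosh^2(ku)\le e^{k^2u^2}\le e^{2k^2\eta}.$$

The distributions $\nu^1_\eta=Z^{-1}\sum_{a\text{ even}}\kappa_a\delta_{t_a}$ and $\nu^0_\eta=Z^{-1}\big(\delta_0+\sum_{a\text{ odd}}|\kappa_a|\delta_{t_a}\big)$ have the required properties. □

Call a family of models with common prices and $w_0=1$ *$k$-matched* if the joint law of any $k$ product weights is the same throughout the family.

**Lemma II.3.** *Consider a $k$-matched family on $n_0$ products, with all weights in $[\tau,W]$, where $\tau\le1\le W$. Let $n\ge2n_0$ and $\sigma\le\tau/(2W)$. By adding products of price zero, the family extends to $\sigma$-balanced models on $n$ products with identical extended data. Removing the added products from an offer set never lowers its revenue.*

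*Proof.* Give each product $j$ a twin of weight $2W-w_j$, and fill the catalog with products of weight $1$. All weights lie in $[\tau,2W]$. Each weight is a function of at most one original weight, so the family remains $k$-matched.

The total weight is now a constant $D$, so $\pi(i,\mathcal N\setminus U)=\mathbb E[w_i/(D-w(U))]$. Thus every entry of the extended data is the mean of a fixed function of at most $k$ product weights. The last claim follows from regularity. □

We may therefore describe hard instances on the original products alone, and assume that the rule's output has the same distribution throughout a $k$-matched family.

### C. A Family of Hard Instances

Geometric prices, with customers who prefer cheaper products, appear in [6], [7]. Our construction conceals *which* cheap products divert the customers.

There are $L\ge2$ *levels* of $m$ products each. Products of level $\ell$ have price $M^\ell$, where $M\ge2$. There is also a finite set $F$ of *features*. Level $\ell$ has a feature set $X_\ell\subseteq F$, and feature $f$ has an intensity $\eta_f>0$. We require

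$$2k^2\sum_{f\in F}\eta_f\le\frac12.\tag{2}$$

For each $Y\subseteq F$, the model $\mathcal P_Y$ generates a customer as follows.

1. Independently for each $f$, draw $z_f$ from $\nu^1_{\eta_f}$ if $f\in Y$, and from $\nu^0_{\eta_f}$ otherwise.
2. Given $z$, *mark* each product of level $\ell$ independently with probability $p_\ell=1-\prod_{f\in X_\ell}(1-z_f)$.
3. Independently, draw a type $h\in\{1,\dots,L\}$ with probability $M^{-h}$, and $h=0$ with the remaining probability. If $h\ge1$, draw a *target* uniformly from level $h$.
4. The no-purchase option and the target have weight $1$. A marked product of level $\ell<h$ has weight $v_\ell=L2^{L-\ell}$. Every other product has weight $\tau=1/(mLM^L)$.

Given $z$, the probability of any pattern of marks on $k$ products is a polynomial of degree at most $k$ in each $z_f$. By Lemma II.2 the family $\{\mathcal P_Y\}$ is $k$-matched. Lemma II.3 applies whenever

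$$n\ge2mL\qquad\text{and}\qquad1/\sigma\ge2mL^2(2M)^L.\tag{3}$$

Call level $\ell$ *good* if $X_\ell\cap Y=\emptyset$, and *bad* otherwise. Put $\eta_\ell(Y)=\max\{\eta_f:f\in X_\ell\cap Y\}$, with value $0$ for good levels.

For an offer set $S$, let $\theta_\ell$ be the fraction of level $\ell$ that is offered. Let $B_\ell$ be the number of marked offered products in level $\ell$, and let $V_\ell=\sum_{j\le\ell}B_jv_j$. With the convention $0/0=0$, define

$$H=\sum_{\ell=1}^L\frac{B_\ell v_\ell}{V_\ell}\le L,\qquad\Phi_Y(S)=\sum_{h=1}^L\theta_h\exp\Big(-\sum_{\ell<h}m\theta_\ell\,\eta_\ell(Y)\Big).$$

**Lemma II.4.** *In the model $\mathcal P_Y$, every offer set $S$ satisfies*

$$R_Y(S)\le2+\frac{\mathbb EH}{M-1}+\Phi_Y(S),\qquad\text{while}\qquad\mathrm{OPT}_Y\ge\frac16\,\#\{\text{good levels}\}.$$

*Proof.* A customer of type $h$ with given weights pays in expectation at most

$$mL\tau M^L+M^h\,\frac{\mathbf 1\{\text{target}\in S\}}{1+V_{h-1}}+\sum_{\ell<h}M^\ell\,\frac{B_\ell v_\ell}{V_\ell},$$

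where only the first term is present for $h=0$. The first term equals $1$. The third averages to at most $\mathbb EH/(M-1)$, because $\sum_{h>\ell}M^{\ell-h}\le1/(M-1)$.

Since $V_{h-1}$ is either $0$ or at least $L$, the second term averages to at most $1+\sum_h\theta_h\mathbb P(V_{h-1}=0)$. We always have $p_\ell\ge\eta_\ell(Y)$, so this sum is at most $\Phi_Y(S)$.

For the optimum, offer all the good levels. By (2), with probability at least $1/2$ we have $z_f=0$ for every $f\notin Y$. On that event no offered product is marked, and a customer whose type is a good level buys her target with probability at least $1/(2+mL\tau)\ge1/3$. Each good level thus contributes at least $1/6$. □

## III. MAIN RESULTS

### A. Guarantees for Deterministic Rules

Fitting a choice model and then optimizing it, as in [1] and [2], is a deterministic rule. The next theorem bounds all such procedures, whichever model is fitted.

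**Theorem III.1.** *Let $n,k\ge1$.*

*(i) For unrestricted MMNL models,*

$$c\min\{1,k^2/n\}\le\Gamma_{\rm det}(n,k,0)\le C\min\{1,k^2/n\},$$

*and also $\Gamma_{\rm det}(n,k,0)\ge1-96n^2/k^4$.*

*(ii) For $0<\sigma\le1$ we have $\Gamma_{\rm det}(n,k,\sigma)\ge c\min\{1,\sigma k^2\}$. If $n\ge1/\sigma$, then $\Gamma_{\rm det}(n,k,\sigma)\le C(\sigma k^2)^{1/5}$.*

Optimizing over the observed sets alone guarantees $k/n$. Part (i) says that extrapolation gains another factor of order $k$, and no more, until $k$ reaches $\sqrt n$.

**Proof of lower bounds.** Take $s=s_0$ and $\hat S$ from Lemma II.1. Keeping the $s$ products that contribute most to an optimal set $S^*$ gives $\mathrm{OPT}_s\ge(s/n)\mathrm{OPT}$, by regularity. This proves the first lower bound in (i). The second is Lemma II.1 with $s=n$.

For (ii) we may assume $s<n$, so that $s\ge k^2/32$. Let $U$ consist of the $s$ most expensive products, and let $\bar r$ be the smallest price in $U$. In every segment, a customer offered $U$ buys with probability at least $\delta=s\sigma/(1+s\sigma)$. Hence $\mathrm{OPT}_s\ge\delta\bar r$.

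Let $P(x)$ be the purchase probability when $S_x=\{i:r_i\ge x\}$ is offered. By regularity, $S^*\cap U$ contributes at most $\mathrm{OPT}_s$ to $R(S^*)$. The other products have price at most $\bar r$, and a customer who pays at least $x$ ranks some product of $S_x$ above $0$. Therefore

$$\mathrm{OPT}\le\mathrm{OPT}_s+\int_0^{\bar r}P(x)\,dx.\tag{4}$$

The right side is at most $(1+1/\delta)\mathrm{OPT}_s$, which proves the claim.

**Proof of upper bound in (i).** Let $L=\lfloor n/(16k^2)\rfloor$. We may assume $L\ge16$. Take $m=8k^2$ and $M=L+1$.

The features are the pairs $(j,a)$ with $1\le j\le\log_{16}L$ and $a$ a residue modulo $2^{j+1}$. Feature $(j,a)$ has intensity $4^{-j}/m$, and it belongs to $X_\ell$ when $\ell\equiv a\pmod{2^{j+1}}$. The intensities sum to at most $2/m$, so (2) holds. Condition (3) holds as well.

A deterministic rule returns the same set $S$ for every $Y$, so we may choose $Y$ after seeing $S$. For $j\ge1$, let $h_j$ be the first level with $\sum_{\ell\le h_j}\theta_\ell\ge16^j$. If there is no such level, put $h_j=L$. If there is one, then $16^j\le L$, and some residue $a_j$ satisfies

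$$\sum_{\ell\le h_j,\ \ell\equiv a_j\ (\mathrm{mod}\ 2^{j+1})}\theta_\ell\ \ge\ 16^j/2^{j+1}.$$

Let $Y$ consist of these features $(j,a_j)$. For $h>h_j$,

$$\sum_{\ell<h}m\theta_\ell\,\eta_\ell(Y)\ge4^{-j}\cdot16^j/2^{j+1}=2^{j-1}.$$

For every $j$ we also have $\sum_{\ell\le h_j}\theta_\ell\le16^j+1$. Splitting the levels at the points $h_j$ gives

$$\Phi_Y(S)\le17+\sum_{j\ge1}(16^{j+1}+1)\,e^{-2^{j-1}}\le C.$$

Since $H\le L=M-1$, Lemma II.4 gives $R_Y(S)\le C$.

The number of bad levels is at most $\sum_{j\le\log_{16}L}(L/2^{j+1}+1)\le3L/4$. Hence $\mathrm{OPT}_Y\ge L/24$, and the rule earns a fraction at most $C/L$.

**Proof of upper bound in (ii).** Let $\rho=\lfloor(4\sigma k^2)^{-1/5}\rfloor$. We may assume $\rho\ge2$. Put $m=2k^2\rho^2$, $\eta=1/m$ and $\tau=1/(m\rho^2)$.

There is one cheap product, with price $1$ and weight $\rho$, and there are $m$ products of price $\rho$. Set $w_0=1$. In model $b\in\{0,1\}$, draw $z$ from $\nu^b_\eta$. Then give each expensive product weight $1$ with probability $z$, independently, and weight $\tau$ otherwise. The two models are $k$-matched. Lemma II.3 applies because $n\ge1/\sigma\ge4k^2\rho^5=2\rho/\tau\ge2(m+1)$.

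Suppose that the rule omits the cheap product. In model $0$ it earns at most $\rho(\mathbb P(z\ne0)+m\tau)\le2/\rho$, while the cheap product alone earns at least $1/2$.

Suppose that the rule includes the cheap product, and let $V$ be the total weight of the expensive products. In model $1$ the rule earns at most

$$1+\mathbb E\min\{V,\rho\}\le1+\mathbb E[V\mid z=\eta]+\rho\,\mathbb P(z\ne\eta)\le4 .$$

Offering exactly the expensive products earns at least $\rho(1-e^{-1})/2\ge\rho/4$. In both cases the fraction earned is at most $16/\rho$. □

### B. Guarantees for Randomized Rules

The preceding upper bounds choose the population after seeing the offer set, which is not possible against a randomized rule. Define

$$\Lambda=\log\Big(2+\frac1{\sigma k^2}\Big),\qquad G=\min\Big\{1,\ \max\Big\{\frac{k^2}n,\frac1\Lambda\Big\}\Big\},$$

with $\Lambda=\infty$ when $\sigma=0$.

**Theorem III.2.** *For all $n,k\ge1$ and $0\le\sigma\le1$,*

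$$cG\le\Gamma(n,k,\sigma)\le CG\log^2(2/G).\tag{5}$$

*If $\sigma>0$ and $n\ge\min\{k^2\Lambda^3,1/\sigma\}$, then*

$$c/\Lambda\le\Gamma(n,k,\sigma)\le C/\Lambda.\tag{6}$$

The data of [1] contain the $1$-wise data and are contained in the extended $2$-wise data. For those data, and $n\ge1/\sigma$, the best guarantee in terms of $\sigma$ is therefore $\Theta(1/\log(2+1/\sigma))$. No deterministic rule exceeds $O(\sigma^{1/5})$, even if it is given the true arrival probabilities. Instance-dependent bounds, such as Theorem IV.2 of [1], can be better only on favorable instances.

**Proof of lower bound.** Theorem III.1 gives $\Gamma\ge c\min\{1,k^2/n\}$. For the bound $c/\Lambda$, let $\sigma>0$ and continue from (4). If $\bar r=0$, then $\hat S$ already earns $\frac58\mathrm{OPT}$.

Otherwise we use a price threshold, as in the analysis of [6]. Draw $X$ from $[\delta\bar r,\bar r]$ with density proportional to $1/x$. Since $R(S_x)\ge xP(x)$ and $\delta\bar r\le\mathrm{OPT}_s$,

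$$\mathrm{OPT}\le2\,\mathrm{OPT}_s+\int_{\delta\bar r}^{\bar r}\frac{R(S_x)}x\,dx\le\frac{16}5R(\hat S)+\ln(1/\delta)\,\mathbb E R(S_X).$$

Here $\ln(1/\delta)\le\ln(1+32/(\sigma k^2))\le C\Lambda$. Offering $\hat S$ or $S_X$ with equal probability earns at least $(c/\Lambda)\mathrm{OPT}$.

**Proof of upper bounds.** We use Section II-C with every $\eta_f=1/m$ and with a random set $Y$. The output of the rule is independent of $Y$, so

$$\Gamma\le\frac{\max_S\mathbb E_YR_Y(S)}{\mathbb E_Y\mathrm{OPT}_Y}.\tag{7}$$

Let $\beta_t$ be the largest probability, over all sets of $t$ levels, that these levels are all good. We claim that every $S$ satisfies

$$\mathbb E_Y\Phi_Y(S)\le2\Big(1+\sum_{t=1}^L\beta_t\Big).\tag{8}$$

To see this, select each level $\ell$ with probability $\theta_\ell/2$, independently of the other levels and of $Y$. Since $e^{-\theta}\le1-\theta/2$ on $[0,1]$,

$$\Phi_Y(S)\le2\sum_h\frac{\theta_h}2\prod_{\ell<h,\ \ell\text{ bad}}\Big(1-\frac{\theta_\ell}2\Big).$$

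The sum on the right is the expected number of selected levels that have no selected bad level below them. This number is at most one plus the number of $t\ge1$ for which the first $t$ selected levels exist and are good. Conditioning on the selection proves (8).

*Upper bound in (6).* Let $L=\lfloor\Lambda/10\rfloor$. We may assume $L\ge2$. Take $M=2$, $m=2k^2L^2$, $F=\{1,\dots,L\}$ and $X_\ell=\{\ell\}$. The left side of (2) equals $1/L$. Condition (3) reads $n\ge4k^2L^3$ and $1/(\sigma k^2)\ge4L^44^L$. The second inequality follows from $4L^44^L\le2^{7L}\le2^\Lambda-2$, and the first then follows from the hypothesis on $n$.

Let $Y$ be a uniformly random subset of $F$. Then $\beta_t=2^{-t}$, so $\mathbb E_Y\Phi_Y(S)\le4$. Also $\mathbb E_Y\mathrm{OPT}_Y\ge L/12$.

It remains to bound $\mathbb EH$. For each $Y$, with probability at least $1-1/L$, every $z_f$ lies in $\{0,1/m\}$. Given such a $z$, the variables $B_\ell$ are independent with means at most $1$. If they all vanish, then $H=0$. Otherwise, if $\ell_1$ is the first level with $B_{\ell_1}>0$, then

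$$H\le1+\sum_{\ell>\ell_1}B_\ell\,2^{\ell_1-\ell}.$$

Thus $\mathbb E[H\mid z]\le2$ for such $z$. Since $H\le L$ always, $\mathbb EH\le3$. Lemma II.4 and (7) give $\Gamma\le108/L$.

*Upper bound in (5).* With one feature per level, (2) forces each level to contain at least $4k^2L$ products. We now conceal the good levels with only $O(\log^2L)$ features. The idea comes from the hard product distribution for set disjointness of Babai, Frankl and Simon [13].

Fix $L\ge2$. Put $t_0=\lceil2\ln L\rceil$, $q=16t_0$ and $F=\{1,\dots,q\}^2$. We claim that there are sets $X_1,\dots,X_L$ of size $q$ such that any $t\le t_0$ of them cover at least $tq/2$ features.

Choose each $X_\ell$ independently as the graph of a uniformly random function from $\{1,\dots,q\}$ to itself. For $t\le t_0$ given levels, reveal their $tq$ features one at a time. Conditionally on the past, each repeats an earlier feature with probability at most $t/q\le1/16$. So at least $tq/2$ repeats occur with probability at most $2^{tq}16^{-tq/2}=2^{-tq}$. Since $\sum_{t\ge1}L^t2^{-tq}<1$, the claim follows.

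Fix such sets, and put each feature in $Y$ independently with probability $1/q$. A level is good with probability $(1-1/q)^q\ge1/4$, so $\mathbb E_Y\mathrm{OPT}_Y\ge L/24$. For $t\le t_0$ we have $\beta_t\le(1-1/q)^{tq/2}\le e^{-t/2}$. For $t>t_0$ we have $\beta_t\le e^{-t_0/2}\le1/L$. Hence $\sum_t\beta_t\le3$, and (8) gives $\mathbb E_Y\Phi_Y(S)\le8$.

Take $m=4k^2q^2$ and $M=L+1$. Then (2) holds and $H\le M-1$, so (7) gives $\Gamma\le264/L$ whenever (3) holds. For a large absolute constant $C_1$, condition (3) follows from

$$n/k^2\ge C_1L\log^2L\qquad\text{and}\qquad\Lambda\ge C_1L\log L.\tag{9}$$

Finally, choose $L=\lfloor c_1/(G\log^2(2/G))\rfloor$ for a small absolute constant $c_1$. If $L<2$, the upper bound in (5) is trivial. Otherwise $G<1$, so $n/k^2$ and $\Lambda$ are both at least $1/G$, and (9) holds. □

## IV. RANDOMIZED ASSORTMENTS FROM TRIPLES

It is natural to suspect that the logarithm in (5) is an artifact of the construction. For fixed $k\ge3$ and $\sigma=0$, the following theorem shows that it cannot be replaced by a constant.

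**Theorem IV.1.** *For all $k\ge3$ and $n\ge2$,*

$$\Gamma(n,k,0)\ge c\,\frac{(\log n)^{1/11}}n .$$

Together with Theorems III.1 and III.2, this shows that for each fixed $k\ge3$ the best deterministic guarantee is $\Theta(1/n)$, while the best randomized guarantee is $(\log n)^{\Theta(1)}/n$.

Triples reveal, for each product $i$, the correlations among the events that other products outrank $i$. We use them to find products that divert customers in nearly the same way. If one of these products is harmless, then so are the others.

*Proof.* Let $t=\lfloor c_2(\log n)^{1/11}\rfloor$ for a small absolute constant $c_2$. The best singleton guarantees $1/n$, so we may assume $t\ge1$. We may also scale the prices so that $\max_ir_i\pi(i,\{i\})=1$.

**Reduction to a prior.** The distributions on rankings that agree with the data form a polytope, which contains the true model. Let $\omega=(\mathbb P,S)$ range over the finitely many pairs of a vertex of this polytope and an offer set. Revenue is linear in $\mathbb P$. By the minimax theorem, it suffices to show that for every distribution of $\omega$ there is a set $T$ with

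$$\mathbb E_\omega R_{\mathbb P}(T)\ge\frac tn\,\mathbb E_\omega R_{\mathbb P}(S).\tag{10}$$

Let $E_i$ be the event that $i\in S$ and $i$ is chosen from $S_+$. Put $a_i(\omega)=r_i\mathbb P(E_i)\in[0,1]$ and $\alpha=\frac1n\sum_i\mathbb E_\omega a_i$. The right side of (10) equals $t\alpha$. If $t\alpha\le1$, the best singleton suffices.

Assume $t\alpha>1$. The set $I=\{i:\mathbb E_\omega a_i\ge\alpha/2\}$ has at least $\alpha n/2\ge n/(2t)$ elements. Put $s=24t^2$ and $\epsilon=s^{-2}$.

**Coloring the products.** Fix $i$. For $j\ne i$ define $b_{ij}(\omega)=r_i\mathbb P(E_i\cap\{j\succ i\})$, which vanishes when $j\in S$.

By inclusion-exclusion, the $3$-wise data determine the numbers $r_i\mathbb P(i\succ0,\ j\succ i,\ j'\succ i)$. These are the inner products of the functions $\mathbf 1\{j\succ i\}$ in $L^2$ of the measure $r_i\mathbb P$ restricted to $\{i\succ0\}$. Hence, for every $\omega$, these functions can be identified isometrically with one fixed family of Euclidean vectors $y_j$, where $\|y_j\|\le1$.

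The function $\mathbf 1_{E_i}$ has squared norm $a_i\le1$. Projecting it onto their span gives a vector $u(\omega)$ with $\|u(\omega)\|\le1$ and $b_{ij}(\omega)=\langle u(\omega),y_j\rangle$.

The matrix $\mathbb E_\omega uu^\top$ has trace at most $1$, so all but its largest $s^4=\epsilon^{-2}$ eigenvalues are at most $\epsilon^2$. Cover the unit ball of the span of the corresponding top eigenvectors by at most $Q=(5/\epsilon)^{s^4}$ balls of radius $\epsilon/2$. Assign to $j$, as its *$i$-color*, a ball containing the projection of $y_j$. If $j$ and $j'$ have the same $i$-color, then $\mathbb E_\omega(b_{ij}-b_{ij'})^2\le\epsilon^2+4\epsilon^2$, and so

$$\mathbb E_\omega|b_{ij}-b_{ij'}|\le3\epsilon.\tag{11}$$

**Choosing the assortment.** Start with the pool $I$. Pick a most expensive product $i$ in the pool, replace the pool by the largest $i$-color class among its other members, and repeat. A pool of size $x\ge2$ is replaced by one of size at least $x/(2Q)$. We have $s\log(2Q)=O(t^{10}\log(2t))$, so $n/(2t)\ge(2Q)^s$ when $c_2$ is small.

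We can therefore pick $s$ products. Call them $T=\{1,\dots,s\}$ in the order picked. Their prices are nonincreasing, and for each $i\in T$, all later members of $T$ have the same $i$-color. From now on all indices range over $T$.

The events $E_i$ are disjoint. On $E_i$, a customer offered $T$ pays at least $r_i$ unless some $j>i$ outranks $i$. Hence, for any numbers $\phi_i(\omega)\in[0,1]$,

$$R_{\mathbb P}(T)\ge\sum_i\Big(a_i-\sum_{j>i}b_{ij}\Big)^+\ge\sum_i\phi_ia_i-\sum_{i<j}\phi_ib_{ij}.\tag{12}$$

Take $\phi_i=\frac1s\sum_{j'>i}\mathbf 1\{j'\in S\}$. Since $b_{ij'}=0$ for $j'\in S$, we have $\mathbf 1\{j'\in S\}\,b_{ij}\le|b_{ij}-b_{ij'}|$. By (11), the last sum in (12) has mean at most $3\epsilon s^2/2=3/2$.

Since $\mathbf 1\{j'\in S\}\ge a_{j'}$ and $a_i\le1$,

$$\sum_i\phi_ia_i\ge\frac1s\sum_{i<j'}a_ia_{j'}\ge\frac1{2s}\Big(\sum_ia_i\Big)^2-\frac12 .$$

Because $T\subseteq I$, Jensen's inequality shows that this has mean at least $s\alpha^2/8-1/2$. Altogether,

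$$\mathbb E_\omega R_{\mathbb P}(T)\ge3(t\alpha)^2-2\ge t\alpha,$$

which is (10). □
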